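# Efficiency guarantees for robust generalized estimating equations with Gaussian longitudinal data

Claude

*Autonomous unpublished manuscript*

**Summary.** The score $\psi$ in a robust generalized estimating equation (GEE) is usually tuned to have a stated efficiency for independent normal errors. This paper determines how much of that efficiency survives within-subject correlation. We consider the Gaussian linear model, use the correlation of the robust residuals as the working matrix, omit leverage weights, and compare limiting covariances with those of generalized least squares. For a class containing the nonnegative exchangeable and AR(1) structures, the efficiency is at least $(E\psi')^2/E\psi'^2$ for every design and number of visits, and this bound is sharp. For Matérn errors of smoothness $\nu$, we characterize the bounded odd Lipschitz scores whose efficiency stays away from zero over all designs and visit schedules. Huber's score does so exactly when $\nu\le 3/2$, Tukey's biweight exactly when $\nu\le 5/2$, and the exponential squared score for every $\nu$. Above these thresholds we find the exact order of the loss, which no other working correlation can reduce. We also find the score that maximizes the sharp bound at a given gross-error sensitivity.

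## 1 Introduction

Robust methods for longitudinal data commonly apply a bounded score to each residual and then combine the results through a working correlation matrix. He et al. (2005) and Wang et al. (2005) developed estimating equations of this type. Fan et al. (2012) used Huber's score for variable selection, and Lv et al. (2015) used the exponential squared score. Fu et al. (2020) adopted Tukey's biweight and took as working matrix the unstructured correlation $R_{un}$ of the robust residuals. They restricted the tuning constant to values with Gaussian efficiency above 0.7 in a table of Riani et al. (2014). However, that table concerns independent observations. It is natural to ask what efficiency is guaranteed when the observations are correlated, and whether the answer separates the three scores.

The closest statistical results concern location problems. Bickel (1964, 1965) showed that coordinatewise Wilcoxon-type procedures are highly efficient for every bivariate normal law, but can be arbitrarily inefficient in three or more dimensions. Gastwirth and Rubin (1975) compared robust location estimators with the sample mean for a stationary Gaussian series. These works do not identify the correlation structures that give a guarantee for all regression designs and all numbers of visits. Hu and Wiens (2026) treated dependence in M-estimation through assumptions on the covariance of the scores, noting that its relation to the covariance of the errors is not tractable in general.

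That relation has been studied for other purposes. Guo and Zhang (2019) bounded the extreme eigenvalues of the correlation matrix of transformed Gaussian variables, whereas efficiency requires a comparison in every direction. Ma (2007) and Porcu and Schilling (2011) proved product theorems for variograms, which contain the essential two-factor step of our Lemma 1. That clipping roughens a Gaussian signal goes back to Van Vleck and Middleton (1966). For neural kernels on the sphere, Bietti and Bach (2021) and Holzmüller and Schölpple (2025) related spectral decay to a singularity of the activation at the origin, and the exponent $j+1/2$ used below appears in their work. Our problem requires general scores, singularities away from the origin, and error processes that themselves have finite smoothness.

In this article we give the following results for Gaussian errors.

- We obtain sharp efficiency bounds, free of the number of visits, for completely monotone correlations and their Kronecker products.
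- For monotone spectral densities with polynomial decay, we give a necessary and sufficient condition on the score for a positive guarantee.
- When the condition fails for scores such as Huber's and Tukey's, we find the exact rate of the loss, with or without measurement error.
- We solve the analogue of the optimality problem of Hampel (1974) for the guaranteed efficiency.

Section 2 defines the estimator and the efficiency measures. Section 3 states the results, Section 4 evaluates the bounds for common scores, and Section 5 concludes. All proofs are in the Appendix.

## 2 Efficiency of the robust smooth-threshold GEE

### 2.1 Methodology

Subject $i$ is observed at $m$ visits, and
$$Y_i=X_i\beta_0+\sigma\epsilon_i,\qquad \epsilon_i\sim N_m(0,R),\qquad i=1,\dots,n,$$
where $X_i$ is $m\times p$ and $R$ is a nonsingular correlation matrix. In this model the estimator of Fu et al. (2020) solves
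$$(I_p-\Delta)U_n(\beta)+\Delta\beta=0,\qquad U_n(\beta)=\hat\sigma^{-1}\sum_{i=1}^nX_i^\top\hat V^{-1}W_i\,\psi\{(Y_i-X_i\beta)/\hat\sigma\}.\tag{1}$$
Here $\psi$ acts coordinatewise, $\hat V$ is a working correlation matrix, and $W_i$ is a diagonal matrix of leverage weights. The diagonal matrix $\Delta$ has entries $\hat\delta_j=\min\{1,\lambda/|\tilde\beta_j|^{1+\tau}\}$, where $\tilde\beta$ is an initial estimator and $\tau>0$. The choice $\hat V=R_{un}$ is the matrix $n^{-1}\sum_i\psi(\hat\epsilon_i)\psi(\hat\epsilon_i)^\top$ rescaled to have unit diagonal, where $\hat\epsilon_i$ are standardized residuals.

The Huber, biweight and exponential squared scores are, respectively,
$$\max\{-b,\min(u,b)\},\qquad u(1-u^2/b^2)_+^2,\qquad u\exp(-u^2/\gamma).$$

### 2.2 Efficiency measures

Let $Z\sim N(0,1)$, with density $\varphi$. Expectations such as $E\psi'$ are taken at $Z$. Expand $\psi=\sum_ka_kH_k$ in orthonormal Hermite polynomials, so that $a_1=E\psi'$. Only odd $k$ occur for an odd score. Mehler's formula gives
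$$\Omega:=\operatorname{Cov}\{\psi(\epsilon_i)\}=\sum_{k\ge1}a_k^2R^{\circ k},\tag{2}$$
where $R^{\circ k}$ is the entrywise $k$th power.

Let $X$ consist of the columns of $X_1$ with nonzero coefficients. By Proposition 1 below, the estimator with $\hat V=R_{un}$ and $W_i=I$ has the first of the following limiting covariances. Generalized least squares, given $R$ and the true submodel, has the second:
$$\Sigma_\psi=\sigma^2a_1^{-2}\{E(X^\top\Omega^{-1}X)\}^{-1},\qquad \Sigma_{\rm GLS}=\sigma^2\{E(X^\top R^{-1}X)\}^{-1}.$$
Write $\preceq$ for the Loewner order, and define
$$\operatorname{eff}(\psi,R)=\min_{v\ne0}\frac{a_1^2\,v^\top Rv}{v^\top\Omega v},\qquad \overline{\operatorname{eff}}(\psi,R)=\frac{a_1^2\operatorname{tr}\Omega^{-1}}{\operatorname{tr}R^{-1}}.$$

The first quantity is the worst efficiency over all designs and contrasts. Indeed, $a_1^2\Omega^{-1}\succeq\operatorname{eff}\cdot R^{-1}$ gives $\Sigma_\psi\preceq\Sigma_{\rm GLS}/\operatorname{eff}$. Equality holds for the single covariate $X=Rv$, where $v$ is a minimizer.

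The second quantity describes the usual simulation design, in which the covariates are centered and independent and identically distributed across visits. In that design $\Sigma_\psi=\Sigma_{\rm GLS}/\overline{\operatorname{eff}}$.

### 2.3 Smoothness of the score

For $q=0,1,2,\dots$ and $K\ge0$, put
$$e_q=\frac{a_1^2}{\sum_kk^qa_k^2},\qquad T(K)=\sum_{k>K}a_k^2,$$
with $e_q=0$ if the series diverges. Since $H_k'=\sqrt k\,H_{k-1}$,
$$e_0=\frac{(E\psi')^2}{E\psi^2},\qquad e_1=\frac{(E\psi')^2}{E\psi'^2},\qquad e_2=\frac{(E\psi')^2}{E\psi'^2+E\psi''^2},$$
where the last formula applies when $\psi'$ is Lipschitz. Thus $e_0$ is the nominal efficiency for independent data.

For an integer $j\ge1$, we say that $\psi$ has *index* $s=j+1/2$ if $\psi,\dots,\psi^{(j-1)}$ are Lipschitz and $\psi^{(j)}$ is the sum of a Lipschitz function and a nonconstant step function with finitely many jumps. For every $b$, Huber's score has index $3/2$ and the biweight has index $5/2$.

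## 3 Asymptotic properties

We let $n\to\infty$ with $m$ and $p$ fixed. Uniformity in $m$ always refers to the resulting limiting covariances. The notation $f\asymp g$ means that $f/g$ lies between two positive constants. Each result uses some of the following conditions.

**C1.** The pairs $(X_i,\epsilon_i)$ are independent and identically distributed, $\epsilon_i\sim N_m(0,R)$ is independent of $X_i$, $E\|X_i\|^4<\infty$, and $E(X_i^\top X_i)$ is nonsingular.

**C2.** The score $\psi$ is odd, bounded and Lipschitz, and $E\psi'>0$.

**C3.** The estimator $\tilde\beta$ is $\sqrt n$-consistent, $\lambda\to0$, and $n^{(1+\tau)/2}\lambda\to\infty$. The scale $\hat\sigma$, the solution $\hat\beta$ of (1), and the estimators used to form $\hat\epsilon_i$ are consistent.

**C4.** There are distinct points $z_1,\dots,z_m$ in a Euclidean space and a probability measure $G$ on $[0,\infty]$ such that $R_{jl}=\int e^{-\theta\|z_j-z_l\|}G(d\theta)$ for $j\ne l$.

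**C5.** The correlation function is $r(t)=\int e^{\mathrm i\omega t}g(\omega)\,d\omega$, where $g$ is an even probability density, nonincreasing on $[0,\infty)$, with $g(\omega)\asymp(1+|\omega|)^{-1-2\nu}$ for some $\nu>0$.

Under C5, a *schedule* is a finite set of distinct times $t_j\in[0,1]$, and its correlation matrix is $R_0=\{r(t_j-t_l)\}$. The guaranteed efficiency is
$$\mathcal E(\psi,r)=\inf_{\text{schedules}}\operatorname{eff}(\psi,R_0).$$

**Remark.** Condition C4 says that the correlation is a completely monotone function of distance. It covers nonnegative exchangeable correlation and positive AR(1) correlation at arbitrary times. It also covers the sum of a random intercept, such an AR(1) process and measurement error. The Matérn correlation, with $g(\omega)\propto(\ell^{-2}+\omega^2)^{-\nu-1/2}$, satisfies C5 for every $\nu$ and C4 for $\nu\le1/2$. Some restriction on $R$ is necessary, as in Bickel (1964). For example, if $R$ is exchangeable of order three and $\rho\downarrow-1/2$, then $v=(1,1,1)^\top$ shows that $\operatorname{eff}\to0$ for every score satisfying C2.

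**Proposition 1.** Suppose C1–C3 hold.

1. If $\hat V=R_{un}$ and $W_i=I$, the true submodel is selected with probability tending to one. On that submodel, $\sqrt n(\hat\beta-\beta_0)\to N(0,\Sigma_\psi)$ in distribution.
2. Suppose instead that $\hat V$ converges in probability to a nonsingular $V$, that $W_i=W(X_i)$ is bounded, and that $E(X^\top V^{-1}W_1X)$ is nonsingular. Then the limiting covariance is at least $\Sigma_\psi$.
3. For every $R$, $\operatorname{eff}\le\overline{\operatorname{eff}}\le e_0$.

The first two parts are standard estimating-equation theory. They show that every upper bound on efficiency below also applies to other working matrices and to leverage weights. The lower bounds concern $\hat V=R_{un}$ and $W_i=I$.

**Proposition 2.** Suppose C2 holds.

1. If $R$ satisfies C4, then for every $m$,
$$\operatorname{eff}(\psi,R)\ge e_1=\frac{(E\psi')^2}{E\psi'^2}.$$
More generally, if $R=R_1\otimes\cdots\otimes R_q$ and every factor satisfies C4, then $\operatorname{eff}(\psi,R)\ge e_q$.
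2. These bounds are sharp. If the $q$ factors are exchangeable, have fixed orders at least two, and have common correlation $\rho\uparrow1$, then $\operatorname{eff}$ and $\overline{\operatorname{eff}}$ both tend to $e_q$.

The case $q=2$ describes doubly repeated measurements, such as several sites on each subject followed over time. By Lemma 2, a score of index $s$ has $e_q>0$ exactly when $q<s$. For such data the biweight therefore has a positive guarantee, while Huber's score has none.

**Proposition 3.** Suppose C2 and C5 hold.

1. We have $\mathcal E(\psi,r)\le e_1$. The inequality is strict if $\nu>1/2$ and $e_2>0$.
2. If $\nu<1$, then $\mathcal E(\psi,r)>0$. If $\nu\ge1$, then $\mathcal E(\psi,r)>0$ if and only if, as $K\to\infty$,
$$T(K)=\begin{cases}O\{1/(K\log K)\},&\nu=1,\\ O(K^{-\nu}),&\nu>1.\end{cases}$$
3. If $\psi$ has index $s$, then $\mathcal E(\psi,r)>0$ if and only if $\nu\le s$. For $\nu>s$, the infimum is already zero over schedules with $s+3/2$ visits. If all derivatives of $\psi$ exist and are bounded, then $\mathcal E(\psi,r)>0$ for every $\nu$.

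For Matérn errors and the biweight with any tuning constant, Propositions 2 and 3 give three regimes:
$$\mathcal E=e_1\quad(\nu\le\tfrac12),\qquad 0<\mathcal E<e_1\quad(\tfrac12<\nu\le\tfrac52),\qquad \mathcal E=0\quad(\nu>\tfrac52).$$
Four visits suffice for the failure in the last regime. Huber's score fails for $\nu>3/2$, and three visits suffice. The exponential squared score has a positive guarantee for each $\nu$.

The next result gives the size of the loss. It allows a fraction $\kappa$ of the variance to be independent measurement error.

**Proposition 4.** Suppose C2 and C5 hold and $\psi$ has index $s<\nu$. Let $R=(1-\kappa)R_0+\kappa I$ with $0\le\kappa\le1/2$. The following hold with constants depending only on $\psi$ and $r$.

1. For every schedule of $m\ge\lfloor\nu\rfloor+2$ equally spaced visits with spacing $h$,
$$\overline{\operatorname{eff}}(\psi,R)\asymp\frac{h^{2\nu}+\kappa}{h^{2s}+\kappa}.$$
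If $\kappa=0$, then also $\operatorname{eff}(\psi,R)\asymp h^{2(\nu-s)}$.
2. If $\kappa>0$, then $\inf_{\text{schedules}}\operatorname{eff}(\psi,R)\asymp\kappa^{\nu-s}$.

The loss is therefore not confined to specially chosen covariates. Suppose that $\kappa=0$, the covariates are as in the usual simulation design, and $m$ visits are spread evenly over $[0,1]$. Above the respective thresholds, the efficiency has order $m^{3-2\nu}$ for Huber's score and $m^{5-2\nu}$ for the biweight. Measurement error restores a positive guarantee, whose order is given by part 2.

Finally, let $\gamma^*(\psi)=\sup|\psi|/E\psi'$ be the univariate gross-error sensitivity. Huber's score maximizes $e_0$ subject to a bound on $\gamma^*$ (Hampel, 1974). A different score maximizes $e_1$.

**Proposition 5.** For $b>0$, let
$$\psi_b^*(u)=\int_0^u\big[1-\exp\{(y^2-b^2)/2\}\big]_+\,dy.$$
Among scores satisfying C2 and $\gamma^*(\psi)\le\gamma^*(\psi_b^*)$, the maximizers of $e_1$ are exactly the positive multiples of $\psi_b^*$. Every sensitivity in $(\sqrt{\pi/2},\infty)$ equals $\gamma^*(\psi_b^*)$ for some $b$.

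The score $\psi_b^*$ is monotone and has index $5/2$. It therefore has the same smoothness threshold as the biweight.

## 4 Numerical studies

Table 1 evaluates the bounds from closed formulas, without simulation. For Huber's score, $e_1=P(|Z|\le b)$. For the biweight, put $\mu_j=E\{(Z/b)^{2j}1(|Z|\le b)\}$, so that $\mu_j=(2j-1)\mu_{j-1}/b^2-2\varphi(b)/b$. Then
$$E\psi'=\mu_0-6\mu_1+5\mu_2,\qquad E\psi'^2=\mu_0-12\mu_1+46\mu_2-60\mu_3+25\mu_4,$$
and $E\psi''^2=(144\mu_1-480\mu_2+400\mu_3)/b^2$.

**Table 1.** Nominal efficiency $e_0$, sharp guarantee $e_1$ under C4, sharp guarantee $e_2$ for two Kronecker factors, and the Matérn range with a positive guarantee.

| Score | $e_0$ | $e_1$ | $e_2$ | Matérn range |
|---|---|---|---|---|
| Huber, $b=1.345$ | 0.950 | 0.821 | 0 | $\nu\le3/2$ |
| Biweight, $b=2.697$ | 0.700 | 0.401 | 0.149 | $\nu\le5/2$ |
| Biweight, $b=4.685$ | 0.950 | 0.862 | 0.672 | $\nu\le5/2$ |
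| Biweight, $b=6.15$ | 0.983 | 0.950 | 0.863 | $\nu\le5/2$ |
| Biweight, $b=7.0414$ | 0.990 | 0.971 | 0.916 | $\nu\le5/2$ |
| Exponential squared, $\gamma=8.908$ | 0.950 | 0.860 | 0.662 | all $\nu$ |

Because $a_2=0$, we always have $e_1^{-1}-1\ge3(e_0^{-1}-1)$. Thus, in the worst case under C4, correlation at least triples the excess variance paid for robustness.

A biweight with nominal efficiency 0.70 guarantees only 0.40, and a guarantee of 0.95 requires $b\approx6.15$. The value $b=7.0414$, which Fu et al. (2020) recommend for their yeast data, guarantees 0.97 under C4. The optimal score $\psi^*_{1.65}$ has the same sensitivity as Huber's score in the table, about 1.637, and raises $e_1$ from 0.821 to 0.847.

## 5 Conclusions

In the Gaussian linear model with the usual nonnegative correlation structures, tuning a score by $e_1$ gives an efficiency guarantee for every design and number of visits. For smooth error processes, the smoothness of the score decides whether any guarantee exists. Scores with the same nominal efficiency can then behave quite differently.

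We have not evaluated the constants in Proposition 4. They depend on $b$, and for large $b$ the decay may become visible only at very fine spacing. Our results concern equations that apply the score before decorrelating the residuals. They do not cover estimators that downweight whole subjects by Mahalanobis distance, such as those of Lopuhaä (2022). Contaminated errors and nonlinear links are also outside their scope.

## Appendix: Proofs

The letters $c,C,A,B$ denote positive constants depending only on $\psi$ and $r$. The values of $c$ and $C$ may change from line to line. Under C2, $\sum_kka_k^2=E\psi'^2<\infty$. Also $a_k\ne0$ for some $k\ge3$, because a bounded score is not linear.

### A.1 Proof of Proposition 1

If $\beta_{0j}=0$, then C3 gives $\hat\delta_j=1$ with probability tending to one, and (1) forces $\hat\beta_j=0$. If $\beta_{0j}\ne0$, then $\hat\delta_j\to0$ in probability, so the $j$th entry of $U_n(\hat\beta)$ is $o_p(1)$. Consistency of $\hat\beta$ now gives correct selection. We discard the inactive columns.

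The entries of $\hat\sigma U_n$ are linear combinations, with coefficients from $\hat V^{-1}$, of sums of terms $x_{ijl}w_{ik}\psi\{(y_{ik}-x_{ik}^\top\beta)/t\}$ evaluated at $t=\hat\sigma$. Near $(\beta_0,\sigma)$, these terms are Lipschitz in $(\beta,t)$ with a square-integrable Lipschitz constant. Their centered empirical process therefore changes by $o_p(1)$ when consistent estimators replace the true values (van der Vaart, 1998, Example 19.7 and Lemma 19.24).

The function $E\psi\{(\sigma Z-u)/t\}$ vanishes at $u=0$ for every $t$. For $t$ near $\sigma$, its derivative in $u$ is bounded and continuous, and it equals $-a_1/\sigma$ at $(0,\sigma)$. With $Q_i=X_i^\top V^{-1}W_i$, it follows that
$$o_p(1)=n^{-1/2}\sum_iQ_i\psi(\epsilon_i)-\{a_1\sigma^{-1}E(Q_1X)+o_p(1)\}\sqrt n(\hat\beta-\beta_0).$$
The limit is normal with covariance
$$\sigma^2a_1^{-2}\{E(Q_1X)\}^{-1}E(Q_1\Omega Q_1^\top)\{E(Q_1X)\}^{-\top}.$$
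By the matrix Cauchy–Schwarz inequality this is at least $\Sigma_\psi$, with equality when $Q_1$ is a constant multiple of $X^\top\Omega^{-1}$. Since $\psi$ is bounded and Lipschitz, the law of large numbers gives $R_{un}\to\Omega/E\psi^2$ in probability. This proves parts 1 and 2.

Taking traces in $a_1^2\Omega^{-1}\succeq\operatorname{eff}\cdot R^{-1}$ gives $\operatorname{eff}\le\overline{\operatorname{eff}}$. By (2), $\Omega=(E\psi^2)\,S\circ R$, where $S=\sum_ka_k^2R^{\circ(k-1)}/E\psi^2$ is a correlation matrix. Schur's product theorem gives
$$\begin{pmatrix}S\circ R&I\\ I&S\circ R^{-1}\end{pmatrix}=\begin{pmatrix}S&S\\ S&S\end{pmatrix}\circ\begin{pmatrix}R&I\\ I&R^{-1}\end{pmatrix}\succeq0.$$
Hence $(S\circ R)^{-1}\preceq S\circ R^{-1}$. Taking traces gives $\overline{\operatorname{eff}}\le e_0$. ∎

### A.2 Proof of Proposition 2

**Lemma 1.** If $R$ satisfies C4, then $R^{\circ k}\preceq kR$ for every $k\ge1$.

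The two-term case of (3) below is a covariance form of the theorem of Ma (2007); see also Porcu and Schilling (2011, Theorems 8 and 10). We give a direct proof.

*Proof.* Put $d_{jl}=\|z_j-z_l\|$ and $M_\theta=(e^{-\theta d_{jl}})$, with $M_\infty=I$. For $0<\theta<\infty$,
$$\theta^{-1}M_\theta=\int_0^\infty\big(e^{-yd_{jl}^2}\big)_{j,l}\,(4\pi y^3)^{-1/2}e^{-\theta^2/(4y)}\,dy.$$
The Gaussian kernel matrix in the integrand is positive semidefinite. Hence $\theta^{-1}M_\theta$ decreases in the Loewner order as $\theta$ increases. With $\Theta=\theta_1+\dots+\theta_k$, we obtain
$$M_\Theta=\sum_{l=1}^k\theta_l\,\Theta^{-1}M_\Theta\preceq\sum_{l=1}^kM_{\theta_l}.\tag{3}$$
By continuity, $M_\Theta\preceq\sum_lM_{\theta_l}$ also holds for $\theta_l\in[0,\infty]$. Take the $\theta_l$ to be independent with law $G$. Then $EM_\Theta=R^{\circ k}$ and $EM_{\theta_l}=R$. ∎

If $R=\bigotimes_lR_l$, Lemma 1 gives $R^{\circ k}=\bigotimes_lR_l^{\circ k}\preceq k^qR$. Substituting in (2) gives $\Omega\preceq(\sum_kk^qa_k^2)R$, which proves part 1.

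For part 2, let the factors have orders $m_1,\dots,m_q$. The matrices $R^{\circ k}$ have common eigenspaces that do not depend on $\rho$ and are indexed by the subsets $J\subseteq\{1,\dots,q\}$. The eigenvalue of $R^{\circ k}$ on the space indexed by $J$ is $\ell_J(\rho^k)$, where
$$\ell_J(\rho)=(1-\rho)^{|J|}\prod_{l\notin J}\{1+(m_l-1)\rho\}.$$
The corresponding eigenvalue of $\Omega$ is $\sum_ka_k^2\ell_J(\rho^k)\ge a_1^2\ell_J(\rho)$.

Multiply both $\operatorname{tr}R^{-1}$ and $\operatorname{tr}\Omega^{-1}$ by $(1-\rho)^q$. All terms with $|J|<q$ tend to zero. For $|J|=q$, monotone convergence gives
$$(1-\rho)^{-q}\sum_ka_k^2\ell_J(\rho^k)=\sum_ka_k^2(1+\rho+\dots+\rho^{k-1})^q\ \uparrow\ \sum_kk^qa_k^2.$$
Thus $\overline{\operatorname{eff}}\to e_q$, including when $e_q=0$. Since $e_q\le\operatorname{eff}\le\overline{\operatorname{eff}}$, the proof is complete. ∎

### A.3 Three estimates

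**Lemma 2.** If $\psi$ satisfies C2 and has index $s$, then $T(K)\asymp K^{-s}$ for $K\ge1$.

*Proof.* Let $s=j+1/2$, write $f=\psi^{(j)}=\sum_kf_kH_k$, and put $T_f(y)=\sum_{k>y}f_k^2$. Gaussian integration by parts gives $f_k^2=(k+1)\cdots(k+j)\,a_{k+j}^2$. If $Z$ and $Z'$ are jointly standard normal with correlation $1-1/K$, then
$$\tfrac12E\{f(Z)-f(Z')\}^2=\sum_kf_k^2\{1-(1-1/K)^k\}\asymp\sum_kf_k^2\min(1,k/K)=\frac1K\int_0^KT_f(y)\,dy.$$

As $K\to\infty$, a given point lies between $Z$ and $Z'$ with probability of exact order $K^{-1/2}$. Two given distinct points do so with probability $O(K^{-1})$. The increment of the step part of $f$ therefore has $L^2$ norm of exact order $K^{-1/4}$. The increment of the Lipschitz part has $L^2$ norm $O(K^{-1/2})$. Hence $\int_0^KT_f\asymp K^{1/2}$ for large $K$.

Since $T_f$ is nonincreasing,
$$\frac1{BK}\int_K^{BK}T_f\le T_f(K)\le\frac1K\int_0^KT_f.$$
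Choosing $B$ large gives $T_f(K)\asymp K^{-1/2}$. After increasing $B$ if necessary, we also have $T_f(K)-T_f(BK)\asymp K^{-1/2}$. Consequently $\sum_{K<k\le BK}a_{k+j}^2\asymp K^{-j-1/2}$. Summing over successive geometric blocks proves the claim for large $K$. Positivity and monotonicity of $T$ extend it to $K\ge1$. ∎

In the rest of A.3–A.5, assume C5 and put $N=\lfloor\nu\rfloor+1$. Let $\xi$ have density $g$, and set $\Lambda(x)=E\min(1,\xi^2/x^2)$. This function is continuous and decreasing. Direct integration shows that, for $x\ge1$,
$$\Lambda(x)\asymp x^{-2}E\{\xi^21(|\xi|\le x)\}\asymp\begin{cases}x^{-2\nu},&\nu<1,\\ x^{-2}\log(2x),&\nu=1,\\ x^{-2},&\nu>1.\end{cases}\tag{4}$$
Writing $g^{*k}$ for the $k$-fold convolution, we have, for every schedule,
$$v^\top R_0^{\circ k}v=\int\Big|\sum_jv_je^{\mathrm i\omega t_j}\Big|^2g^{*k}(\omega)\,d\omega.\tag{5}$$

The next proof uses the classical truncation method for heavy-tailed sums (Nagaev, 1979).

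**Lemma 3.** For all $k\ge1$ and $x\ge2$,
$$g^{*k}(x)\le Cg(x)\big[k+x^{2\nu}\min\{1,k\Lambda(x)\}^N\big].$$
For $|x|\le2$, $g^{*k}(x)\le Cg(x)$.

*Proof.* The second claim follows from $g^{*k}\le\sup g$. For the first, let $S_k=\xi_1+\dots+\xi_k$ be a sum of independent copies of $\xi$, and put $\eta_l=\xi_l1(|\xi_l|\le x)$. The $\eta_l$ are centered, and
$$E\eta_l^2\le x^2\Lambda(x),\qquad E\eta_l^{2N}\le Cx^{2N-2\nu},\qquad P(|\xi_l|>x)\le Cx^{-2\nu}.$$
The inequality of Rosenthal (1970) gives $E|\sum_l\eta_l|^{2N}\le C\{kE\eta_1^{2N}+(kE\eta_1^2)^N\}$. A union bound, Markov's inequality and the trivial bound of one then yield
$$P(|S_k|\ge x/2)\le C\big[kx^{-2\nu}+\min\{1,k\Lambda(x)\}^N\big].$$
A convolution of symmetric unimodal densities is symmetric and unimodal (Wintner, 1938). Therefore $xg^{*k}(x)\le P(|S_k|\ge x/2)$. The claim follows because $g(x)\asymp x^{-1-2\nu}$. ∎

**Lemma 4.** Consider $m\ge2$ equally spaced visits in $[0,1]$ with spacing $h$.

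(a) $R_0\succeq ch^{2\nu}I$.

(b) Let $d$ have entries $(-1)^j\binom Nj$, $0\le j\le N$, on $N+1$ consecutive visits and zeros elsewhere. Then $d^\top R_0d\le Ch^{2\nu}$.

(c) There is a constant $A\ge1$ such that $\frac12I\preceq R_0^{\circ k}\preceq\frac32I$ whenever $k>A/h^2$. If $m=N+1$, this also holds whenever $k>A/\Lambda(1/h)$.

*Proof.* For (a), restrict (5) with $k=1$ to $|\omega|\le\pi/h$. Parseval's identity gives $v^\top R_0v\ge(2\pi/h)g(\pi/h)\|v\|^2$.

For (b), since $N>\nu$,
$$d^\top R_0d=\int|2\sin(\omega h/2)|^{2N}g(\omega)\,d\omega\le\int\min(2,|\omega|h)^{2N}g(\omega)\,d\omega\le Ch^{2\nu}.$$

For (c), let $0<t\le1$. By (4),
$$1-r(t)\ge\tfrac13t^2E\{\xi^21(|\xi|\le1/t)\}\ge c\Lambda(1/t).$$
Also $1+r(t)\ge P(|\xi|\le1)$. Hence $|r(t)|\le\exp\{-c\Lambda(1/t)\}$. Each absolute off-diagonal row sum of $R_0^{\circ k}$ is thus at most
$$2\sum_{j=1}^{m-1}\exp[-ck\Lambda\{1/(jh)\}].$$
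Because $\Lambda\{1/(jh)\}\ge cj^2h^2$, this sum is at most $1/2$ when $kh^2$ exceeds a large constant. If $m=N+1$, the sum is also at most $2N\exp\{-ck\Lambda(1/h)\}$. Gershgorin's theorem gives both claims. ∎

We will also use the identity
$$\sum_ka_k^2\min(k,K)^\alpha=\alpha\int_0^Ky^{\alpha-1}T(y)\,dy,\qquad\alpha>0.\tag{6}$$

### A.4 Proof of Proposition 3

*Part 1.* Two visits whose distance tends to zero give $\mathcal E\le e_1$, by Proposition 2.

Suppose that $\mathcal E=e_1$ and $e_2>0$. Put $F(\rho)=\sum_ka_k^2(k\rho-\rho^k)$. For every schedule, the matrix with entries $F\{r(t_j-t_l)\}$ equals $(a_1^2/e_1)R_0-\Omega$, so it is positive semidefinite. As $u\downarrow0$,
$$F(1-u)=F(1)-\tfrac12Du^2+o(u^2),\qquad D=\sum_kk(k-1)a_k^2\in(0,\infty).$$
Write $u(h)=1-r(h)>0$. The vector $(1,-2,1)^\top$ at times $0,h,2h$ gives
$$0\le6F(1)-8F\{r(h)\}+2F\{r(2h)\}=D\big[4u(h)^2\{1+o(1)\}-u(2h)^2\{1+o(1)\}\big].$$
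Thus $u(2h)\le\{2+o(1)\}u(h)$. For each $\alpha>1$, iteration from a sufficiently small $h_0$ gives $u(2^{-l}h_0)\ge2^{-\alpha l}u(h_0)$ for all $l$. If $\nu>1/2$, however, (4) gives $u(h)\le2\Lambda(1/h)=o(h^\alpha)$ for some $\alpha>1$. This is a contradiction.

*Part 2, sufficiency.* By (2) and (5), it is enough to show that $\sum_ka_k^2g^{*k}\le Cg$. Since $\sum_kka_k^2<\infty$, Lemma 3 reduces this to showing that, for $x\ge2$ and $K=1/\Lambda(x)$,
$$\sum_ka_k^2\min(1,k/K)^N\le Cx^{-2\nu}.\tag{7}$$
There are three cases.

- If $\nu<1$, then $N=1$ and the left side of (7) is at most $K^{-1}E\psi'^2$.
- If $\nu=1$, then $N=2$. The hypothesis on $T$ and (6) bound the left side by $CK^{-2}\int_0^Kdy/\log(2+y)\le C/\{K\log(2+K)\}$.
- If $\nu>1$, the hypothesis, (6) and $N>\nu$ bound the left side by $CK^{-\nu}$.

In each case (4) gives (7).

*Part 2, necessity.* Take $N+1$ visits with spacing $h\le1/N$, and put $K=A/\Lambda(1/h)$. Lemma 4 gives $d^\top\Omega d\ge T(K)/2$ and $d^\top R_0d\le Ch^{2\nu}$. If $\mathcal E>0$, it follows that $T(K)\le Ch^{2\nu}$. As $h\downarrow0$, $K$ takes every sufficiently large value. By (4), $h^{2\nu}\asymp1/(K\log K)$ if $\nu=1$, and $h^{2\nu}\asymp K^{-\nu}$ if $\nu>1$. This gives the stated conditions.

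*Part 3.* The threshold follows from part 2 and Lemma 2, since $s\ge3/2$.

Suppose $\nu>s$, and choose $\nu'$ with $s<\nu'<\min(\nu,s+1/2)$. Let $d$ be the difference vector of order $s+1/2$, which uses $s+3/2$ visits. Since $g(\omega)\le C(1+|\omega|)^{-1-2\nu'}$, the calculation in Lemma 4(b) gives $d^\top R_0d\le Ch^{2\nu'}$. Lemmas 2 and 4(c) give $d^\top\Omega d\ge T(A/h^2)/2\ge ch^{2s}$. The ratio tends to zero with $h$.

Finally, if all derivatives of $\psi$ are bounded, then $\sum_kk(k-1)\cdots(k-j+1)a_k^2=E\{\psi^{(j)}\}^2<\infty$ for every $j$. Thus $T$ decays faster than any power, and part 2 applies. ∎

### A.5 Proof of Proposition 4

Here $\nu>1$, so $\min\{1,k\Lambda(x)\}^N\le\{k\Lambda(x)\}^\nu\le Ck^\nu x^{-2\nu}$. Lemma 3 and (5) give the first bound below for every schedule. Lemma 2 and (6) give the second for every $K\ge1$:
$$R_0^{\circ k}\preceq Ck^\nu R_0,\qquad\sum_ka_k^2\min(k,K)^\nu\le CK^{\nu-s}.\tag{8}$$
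Moreover, $R^{\circ k}=(1-\kappa)^kR_0^{\circ k}+\{1-(1-\kappa)^k\}I$. Therefore
$$\Omega=\sum_ka_k^2(1-\kappa)^kR_0^{\circ k}+\kappa'I,\qquad a_1^2\kappa\le\kappa'\le\kappa E\psi'^2.\tag{9}$$

*Part 1.* Put $K=A/h^2$ and $\Omega_0=\sum_ka_k^2R_0^{\circ k}$. Split this sum at $K$. By (8) and Lemmas 2 and 4,
$$ch^{2s}I\preceq\Omega_0\preceq CK^{\nu-s}R_0+\tfrac32T(K)I\preceq Ch^{2s-2\nu}R_0.$$
Together with Lemma 4(b), this proves $\operatorname{eff}(\psi,R_0)\asymp h^{2(\nu-s)}$. It also gives $d^\top\Omega_0d\le Ch^{2s}$.

For $k>K$ we have $R^{\circ k}\succeq I/2$, because $R^{\circ k}$ is a convex combination of $R_0^{\circ k}$ and $I$. Combining this with (9) and Lemma 4 yields
$$\Omega\succeq c(h^{2s}+\kappa)I,\qquad d^\top\Omega d\le C(h^{2s}+\kappa),$$
$$R\succeq c(h^{2\nu}+\kappa)I,\qquad d^\top Rd\le C(h^{2\nu}+\kappa).$$

Since $m\ge N+1$, each visit $j$ lies in the support of some difference vector $d$, and then $|d_j|\ge1$. For any positive definite $M$, the Cauchy–Schwarz inequality gives
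$$\frac{d_j^2}{d^\top Md}\le(M^{-1})_{jj}\le\frac1{\lambda_{\min}(M)}.$$
Hence $\operatorname{tr}\Omega^{-1}\asymp m/(h^{2s}+\kappa)$ and $\operatorname{tr}R^{-1}\asymp m/(h^{2\nu}+\kappa)$. This proves part 1.

*Part 2.* We have $k^\nu(1-\kappa)^k\le C\min(k,1/\kappa)^\nu$. By (8) and (9), for every schedule,
$$\Omega\preceq C\kappa^{s-\nu}R_0+C\kappa I\preceq C\kappa^{s-\nu}R.$$
This is the lower bound.

For the upper bound, take $N+1$ visits with spacing $h=\sqrt\kappa/N$, with matrix $R_0$ and difference vector $d$. Replace visit $j$ by $L$ distinct nearby visits, each with coefficient $d_j/L$. Let each group of visits merge, and then let $L\to\infty$. The identity terms in $R$ and in (9) contribute $O(1/L)$ to the quadratic forms. The infimum of the efficiency is therefore at most
$$\frac{a_1^2(1-\kappa)\,d^\top R_0d}{\sum_ka_k^2(1-\kappa)^k\,d^\top R_0^{\circ k}d}.$$
The numerator is at most $C\kappa^\nu$. Put $K=A/h^2=AN^2/\kappa$. For a sufficiently large fixed $B$, Lemmas 2 and 4(c) bound the denominator below by
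$$\tfrac12(1-\kappa)^{BK}\{T(K)-T(BK)\}\ge c\kappa^s,$$
where we used $(1-\kappa)^{1/\kappa}\ge1/4$. ∎

### A.6 Proof of Proposition 5

Write $\chi=\psi_b^*$. Both $e_1$ and $\gamma^*$ are invariant under positive scaling, so we may assume $E\psi'=E\chi'$. The constraint then reads $|\psi|\le\chi(b)$. Put $f=\psi-\chi$. We have $Ef'=0$, and $uf(u)\le0$ for $|u|\ge b$.

Since $\varphi\chi'=\varphi-\min\{\varphi,\varphi(b)\}$, integration by parts gives
$$E(\chi'f')=-\int\min\{\varphi(u),\varphi(b)\}f'(u)\,du=-\int_{|u|>b}u\varphi(u)f(u)\,du\ge0.$$
Hence $E\psi'^2\ge E\chi'^2+Ef'^2$, so $e_1(\psi)\le e_1(\chi)$. Equality forces $f$ to be constant, and then $f=0$ because $f$ is odd.

The sensitivity $\gamma^*(\psi_b^*)=\psi_b^*(b)/E\{Z\psi_b^*(Z)\}$ is continuous in $b$. As $b\downarrow0$, $\psi_b^*/\psi_b^*(b)$ converges boundedly to the sign function, so the sensitivity tends to $1/E|Z|=\sqrt{\pi/2}$. As $b\to\infty$, the numerator diverges and the denominator is at most one. The intermediate value theorem completes the proof. ∎
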